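\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Tr}{Tr}

\title{A Sharp Criterion for Overshooting the Dimension\\ of a Spectral Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

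\begin{document}
\maketitle

\begin{abstract}
The spectral embedding of a random dot product graph estimates every latent position accurately when its dimension is chosen correctly. This dimension is rarely known, and the usual advice is to choose it too large. We determine when the advice is sound for graphs with Bernoulli edges.

The answer depends on whether an explicit convex minimization problem, defined by the latent distribution, attains its infimum. If it does, the superfluous eigenvectors have entries $O(\log n/\sqrt n)$, already at average degree $\log^4 n$, and overshooting costs the least it can, up to a logarithm. If it does not, then at polynomial degrees, and under a mild condition on the latent distribution, the cost is larger by a power of $n$. Both cases occur at rank one. We give a dense rank-one model with a smooth latent density in which one extra dimension makes the uniform error grow like $n^{1/4}$.

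The main ingredient is a delocalization theorem at the spectral edge of sparse random matrices with an arbitrary variance profile. It needs no lower bound on the variances and no irreducibility.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Given a graph with adjacency matrix $A\in\{0,1\}^{n\times n}$, suppose we wish to represent its vertices as points of $\R^k$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$ in order of decreasing absolute value, with orthonormal eigenvectors $u_1,\dots,u_n$. The \emph{spectral embedding} maps vertex $i$ to
\[
\hat X^{(k)}_i=\bigl(|\lambda_1|^{1/2}u_1(i),\dots,|\lambda_k|^{1/2}u_k(i)\bigr).
\]
These points serve as features for clustering, classification and testing \cite{survey}. Their theory is usually developed in the following model, which includes stochastic block models and their degree-corrected and mixed-membership variants.

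\begin{definition}[Generalized random dot product graph]\label{def:model}
Fix a diagonal matrix $J\in\R^{d\times d}$ with diagonal entries $\pm1$, and a distribution $\mu$ on $\R^d$ with compact support $\cX$ and invertible second moment matrix. Assume $\kappa(x,y):=x^\top Jy\in(0,1]$ on $\cX\times\cX$. Let $\rho=\rho_n\in(0,1]$ converge to a limit $\rho_\infty\ge0$ with $\rho_\infty\kappa<1$. Draw $X_1,\dots,X_n$ independently from $\mu$, and join each pair $i<j$ independently with probability $P_{ij}=\rho\,\kappa(X_i,X_j)$.
\end{definition}

When $k=d$, the embedding is accurate at all vertices simultaneously.

\begin{theorem}[\cite{RCTP}]\label{thm:known}
If $n\rho$ exceeds a large enough power of $\log n$, there are matrices $Q_n$ with $Q_nJQ_n^\top=J$ such that, with high probability,
\[
\max_i\norm{\rho^{-1/2}Q_n\hat X^{(d)}_i-X_i}\le (n\rho)^{-1/2}\operatorname{polylog}n.
\]
\end{theorem}

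In practice $d$ is unknown. A dimension that is too small discards signal, so one prefers to overshoot; for block models, consistent clustering is known to survive this \cite{FSTVP}. If $k=d+r$, the last $r$ coordinates should ideally vanish. On the scale of Theorem~\ref{thm:known}, the error they add is the following.

\begin{definition}[Overshoot error]
$\displaystyle \Xi_r:=\rho^{-1/2}\max_i\Bigl(\sum_{j=d+1}^{d+r}|\lambda_j|\,u_j(i)^2\Bigr)^{1/2}$.
\end{definition}

The first superfluous eigenvalues have order $\sqrt{n\rho}$. Hence $\Xi_1$ has order $(n\rho)^{-1/4}$ if $u_{d+1}$ is flat, and it diverges if $u_{d+1}$ has an entry of constant size. Row-wise perturbation bounds, including those for heterogeneous noise \cite{LWW}, do not decide between these cases: they concern eigenvalues that stand clear of the noise.

For homogeneous noise the picture is reassuring. With i.i.d.\ Gaussian noise, rotational invariance spreads the leading singular vectors evenly outside the signal space, with no gap assumption \cite{LZZ,dN}. Taing and Levin \cite{TL} studied misspecified embedding dimensions directly. Under a homogeneity assumption on the noise variances, they showed that the non-signal eigenvectors are delocalized, so that overshooting keeps the embedding consistent at a slower rate.

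To our knowledge the question has remained open for the graphs of Definition~\ref{def:model}, and existing tools fall short in three ways. First, the variance $P_{ij}(1-P_{ij})$ of an edge depends on the latent positions, so the noise is not homogeneous. Second, the local law for general variances \cite{AEK17} treats dense matrices and assumes that the solution of the Dyson equation is bounded, which can fail \cite{AEK19}. Its sparse counterpart \cite{DZ} treats the bulk of the spectrum, while overshooting selects eigenvectors at the edge. Finally, the known localization results address other settings. They cover graphs of at most logarithmic average degree \cite{ADK,BK} and Wigner matrices with an added diagonal potential \cite{LS}, and there is a non-rigorous calculation for graphs with planted hubs \cite{NN}.

We settle the question with a necessary and sufficient condition on the latent distribution. In particular, the conclusion for homogeneous noise does not extend to all random dot product graphs.

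\subsection{Main result}

Define the variance kernel and its integral operator by
\[
s(x,y)=\kappa(x,y)\bigl(1-\rho_\infty\kappa(x,y)\bigr),\qquad (\cS f)(x)=\int s(x,y)f(y)\,d\mu(y).
\]

\begin{definition}[Regular model]\label{def:regular}
A \emph{certificate} is a continuous function $m:\cX\to(0,\infty)$. Let
\[
\val(m)=\max_{x\in\cX}\Bigl(\frac1{m(x)}+\cS m(x)\Bigr),\qquad E_*=\inf_m\val(m).
\]
The model is \emph{regular} if the infimum is attained.
\end{definition}

The formula for $E_*$ is the continuum form of Lehner's formula for the spectral edge \cite{Lehner,BBvH}. We show that its attainment governs the eigenvectors. Call $\mu$ \emph{thick} if, for some $c,D>0$, every ball of radius $t\le1$ centered in $\cX$ has mass at least $ct^D$. Finitely supported, Beta and Dirichlet distributions are thick.

\begin{theorem}[Sharp criterion]\label{thm:main}
There are constants $c,C>0$, depending on the model, such that the following hold with high probability.
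\begin{enumerate}
\item[(a)] Suppose the model is regular and $n\rho\ge\log^4n$. Then $\norm{u_j}_\infty\le C\log n/\sqrt n$ for all $d<j\le cn$, and
\[
c\,\frac{\sqrt r}{(n\rho)^{1/4}}\le\Xi_r\le C\,\frac{\sqrt r\,\log n}{(n\rho)^{1/4}}\qquad\text{for all }1\le r\le cn-d.
\]
\item[(b)] Suppose the model is not regular, $\mu$ is thick, and $\rho=\rho_0n^{-\gamma}$ with fixed $\rho_0\in(0,1]$ and $\gamma\in[0,1)$. Then
\[
\norm{u_{d+1}}_\infty\ge n^{-1/2+c}\qquad\text{and}\qquad\Xi_1\ge n^c\,(n\rho)^{-1/4}.
\]
\end{enumerate}
\end{theorem}

Thus, for thick $\mu$ and polynomial degrees, $\norm{u_{d+1}}_\infty=n^{-1/2+o(1)}$ holds if and only if the model is regular. For dense graphs, part (a) is close to what \cite{AEK17} gives for the noise matrix alone. The edge estimate at polylogarithmic degrees and the converse need different arguments.

\subsection{Regular and irregular models}

Regularity can often be checked by inspection.

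\begin{theorem}[Sufficient conditions]\label{thm:sufficient}
The model is regular in each of the following cases.
\begin{enumerate}
\item[(i)] The function $\cS\one$ is constant.
\item[(ii)] $\max s<2\min s$.
\item[(iii)] $\int\norm{x-y}^{-2}d\mu(y)=\infty$ for every $x\in\cX$.
\end{enumerate}
\end{theorem}

Case (i) is homogeneous noise. Case (ii) covers all models whose edge probabilities lie in $[0.15,0.85]$. Case (iii), which adapts a boundedness criterion of \cite{AEK19}, says that $\mu$ is at most two-dimensional near every point. It covers block models, degree-corrected block models whose degree parameter has a density bounded below on an interval, and uniform mixed memberships in three communities.

At rank one the transition is explicit, and the failure can be as bad as possible.

\begin{theorem}[Rank one]\label{thm:rank-one}
Let $d=1$, $\kappa(x,y)=xy$, $1\in\cX\subset(0,1]$ and $\tau:=1-2\rho_\infty>0$. For $X\sim\mu$ let $Y=X/(1-X)$ and $\chi=\E Y^2/\E Y$, with $\chi=\infty$ if $\E Y^2=\infty$.
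\begin{enumerate}
\item[(a)] If $\chi>\tau^{-2}$, the model is regular. If $\chi<\tau^2$, it is not.
\item[(b)] Suppose $\chi<\tau^2$, $\rho$ is constant, and $\mu([1-t,1])=\Theta(t^b)$ as $t\to0$, for some $b>6$. Then for every $\alpha>0$ there is $c>0$ such that, for large $n$, with probability at least $1-\alpha$,
\[
\norm{u_2}_\infty\ge c\qquad\text{and}\qquad\Xi_1\ge c\,n^{1/4}.
\]
\end{enumerate}
\end{theorem}

For sparse graphs $\tau=1$, and the threshold is exactly $\chi=1$. Suppose $X=\theta+(1-\theta)Z$ with $Z\sim\mathrm{Beta}(a,b)$ and $b>2$. Then $\chi\to(a+1)/(b-2)$ as $\theta\to0$, so in this limit the transition is at $b=a+3$.

For a dense example, take $P_{ij}=X_iX_j/5$, where $X$ has density proportional to $(1-x)^{11}$ on $[0.1,1]$. Here $\chi=17/63<0.36=\tau^2$. The one-dimensional embedding has uniform error $n^{-1/2}\operatorname{polylog}n$. The two-dimensional embedding places a vertex at distance of order $n^{1/4}$ from the origin, although all latent positions are bounded.

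The exponent $2$ in Theorem~\ref{thm:sufficient}(iii) cannot be replaced by any $b>2$. To see this, take $\rho_\infty=0$ and mix an atom at $1/4$ with a small multiple of the density $(1-x)^{b-1}$ on $[1/4,1]$. The modified condition holds, but $\chi$ is close to $1/3$.

\subsection{Organization}

Section~\ref{sec:techniques} explains the ideas, Section~\ref{sec:future} lists what remains open, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:deloc} proves the delocalization theorem for arbitrary variance profiles. Section~\ref{sec:edge} analyzes the minimization problem and deduces Theorems~\ref{thm:main}(a), \ref{thm:sufficient} and \ref{thm:rank-one}(a). Section~\ref{sec:loc} proves Theorems~\ref{thm:main}(b) and \ref{thm:rank-one}(b). The appendices contain one routine proof and the results we quote.

\section{Techniques}\label{sec:techniques}

Write $A/\sqrt{n\rho}=T+H$, where $T$ has rank $d$ and $H$ is noise with variance matrix $S$. Let $G=(H-z)^{-1}$. Delocalization follows if the entries $G_{ii}$ stay bounded down to $\Im z\approx1/n$.

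\paragraph{Comparing the resolvent with a certificate.}
The usual proof compares $G_{ii}$ with the solution of the Dyson equation $-1/g=z+Sg$, which is unstable at the edge. We keep only an inequality for the moduli $v_i\approx|G_{ii}|$, namely $1/v+Sv\gtrsim|z|$ up to a small additive error. Near the edge, an optimal certificate $m$ satisfies the reverse inequality. Convexity of $t\mapsto1/t$ then forces $v\le2\max m$, provided the matrix $F=\diag(v)S\diag(v)$ has norm at most $1+\eps$.

\paragraph{Bounding the norm of $F$.}
For exact solutions of the Dyson equation, $\norm F\le1$ follows from its imaginary part and the Perron--Frobenius theorem \cite{AEK19}. For the random resolvent near the edge, the imaginary part can be as small as its own fluctuation. However, the identity
\[
\Im G_{ii}=|G_{ii}|^2\bigl(\Im z+h_i^\top\Im G^{(i)}h_i\bigr),
\]
in which $h_i$ is the $i$-th column of $H$, has the right \emph{conditional expectation}. Moreover, deleting a vertex changes $F$ only by a factor $1+O(\log^{-2}n)$. So we can apply the identity $O(\log n)$ times inside one expectation, and bound a high moment of $\norm F$. A related use of this identity on trees appears in \cite{AW}. The surrounding continuity argument is standard \cite{EKYY}.

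\paragraph{Certificates as tests for localization.}
By matrix concentration, a certificate $m$ gives $\pm H\preceq\diag(1/m+Sm)$ up to a small error. An eigenvector at the edge must therefore put mass where $1/m+\cS m$ is at least about $E_*$. In an irregular model, we construct certificates for which this happens only on a small set of latent positions.

\section{Future work}\label{sec:future}

We prove Theorem~\ref{thm:rank-one}(b) only for $b>6$. The restriction comes from the error term in Fact~\ref{fact:edge}, and we expect the conclusion for all $b>2$. We have not determined the best exponent $c$ in Theorem~\ref{thm:main}(b), nor the size of $\norm{u_{d+1}}_\infty$ for irregular models at polylogarithmic degrees. In Theorem~\ref{thm:main}(a), the factor $\log n$ can presumably be lowered to $\sqrt{\log n}$.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n$ is large and $L=\log n$. ``With high probability'' means with probability $1-o(1)$, and $O_P(a_n)$ denotes a random variable whose ratio to $a_n$ is tight. We write $\norm\cdot$ for Euclidean and operator norms, $\norm f_2$ for the norm of $L^2(\mu)$, and $\sigma_j$ for the $j$-th largest singular value. Products, quotients and inequalities of vectors are entrywise. Let $s_{\min}=\min s>0$, and note that $s\le1$.

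\begin{definition}[Noise matrix]
A \emph{$q$-noise matrix} is a real symmetric $n\times n$ matrix $H$ with independent entries on and above the diagonal, such that $|H_{ij}|\le1/q$ for all $i,j$, and $\E H_{ij}=0$ and $S_{ij}:=\E H_{ij}^2\le1/n$ for $i\ne j$. We set $S_{ii}=0$ and call $S$ the \emph{profile} of $H$.
\end{definition}

\paragraph{The graph.}
Put $q=\sqrt{n\rho}$, $T=P/q$ and $H=(A-P)/q$. Given the latent positions, $H$ is a $q$-noise matrix, and $|nS_{ij}-s(X_i,X_j)|\le|\rho-\rho_\infty|$ for $i\ne j$. Assume $q\ge L^2$. By the law of large numbers for $\frac1n\sum_iX_iX_i^\top$ and by Fact~\ref{fact:norm}, with high probability
\begin{equation}\label{eq:graph}
\sigma_d(T)\ge cq,\qquad\norm x_\infty\le C\norm x/\sqrt n\ \text{ on the range of }T,\qquad\norm H\le4.
\end{equation}
Weyl's inequalities then give
\begin{equation}\label{eq:weyl}
|\lambda_d|/q\ge cq-4,\qquad\sigma_{j+d}(H)\le|\lambda_j|/q\le4\quad(d<j\le n-d).
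\end{equation}
Since $s$ is a polynomial, Chebyshev's inequality gives, for deterministic $f=f_n$,
\begin{equation}\label{eq:lln}
\sup_{x\in\cX}\Bigl|\frac1n\sum_js(x,X_j)f(X_j)-\cS f(x)\Bigr|=O_P\bigl(\norm f_2/\sqrt n\bigr).
\end{equation}

\paragraph{Resolvents.}
For $z=E+\mathrm i\eta$ with $\eta>0$, let $G=(H-z)^{-1}$. Let $G^{(i)}$ be the resolvent of $H$ with row and column $i$ deleted, padded with zeros to size $n\times n$. It is independent of the column $h_i$ of $H$, and $\Im G^{(i)}\succeq0$. We use the standard identities
\begin{gather}
-1/G_{ii}=z-H_{ii}+h_i^\top G^{(i)}h_i,\qquad G_{ij}=-G_{ii}\,(G^{(i)}h_i)_j\quad(j\ne i),\label{eq:schur}\\
G^{(i)}_{ab}=G_{ab}-G_{ai}G_{ib}/G_{ii},\qquad\norm{Ge_i}^2=\Im G_{ii}/\eta.\label{eq:minor}
\end{gather}
They imply
\begin{equation}\label{eq:conseq}
\sum_l|G_{ll}-G^{(i)}_{ll}|=\frac{\Im G_{ii}}{\eta|G_{ii}|}\le\frac1\eta,\qquad h_i^\top\Im G^{(i)}h_i\le\frac{\Im G_{ii}}{|G_{ii}|^2}.
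\end{equation}
For fixed $y\in\mathbb C^n$ with $y_i=0$ and any $K$, Bernstein's inequality gives, with probability at least $1-n^{-K}$,
\begin{equation}\label{eq:bern}
|h_i^\top y|\le C_K\,\nu(y),\qquad\nu(y):=\sqrt{L/n}\,\norm y+(L/q)\norm y_\infty.
\end{equation}

\section{Delocalization from a bounded certificate}\label{sec:deloc}

We prove a more general statement than Theorem~\ref{thm:main}(a), in which the profile has no structure.

\begin{theorem}\label{thm:general}
Fix $M\ge1$, $d$ and $K$, and let $\eps=10^{-5}M^{-7}$. Let $H$ be a $q$-noise matrix with $q\ge L^2$ and profile $S$. Suppose that some $m\in(0,M]^n$ satisfies
\[
1/m+Sm\le E_0.
\]
Let $T$ be a deterministic symmetric matrix of rank at most $d$ with $\norm x_\infty\le K\norm x/\sqrt n$ on its range. Then, with probability at least $1-1/n$, every unit eigenvector $u$ of $T+H$ with eigenvalue $E_0-\eps/2\le|\lambda|\le4$ satisfies
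\[
\norm u_\infty\le C(M,d,K)\,L/\sqrt n.
\]
\end{theorem}

The proof has four steps. We keep the assumptions of the theorem throughout the section.

\subsection{A comparison principle}

\begin{lemma}\label{lem:compare}
Let $v\in(0,4M]^n$ satisfy $1/v+Sv\ge E_0-2\eps$ and $\norm{\diag(v)S\diag(v)}\le1+3\eps$. Then $v\le2M$.
\end{lemma}

\begin{proof}
Let $y=(v-m)_+$. Subtracting the inequalities for $m$ and $v$,
\begin{equation}\label{eq:compare}
\frac{v-m}{v^2}+\frac{(v-m)^2}{mv^2}=\frac1m-\frac1v\le Sy+2\eps.
\end{equation}
Take the inner product with $y$, and use $y^\top Sy\le(1+3\eps)\sum_iy_i^2/v_i^2$ and $y\le v\le4M$. This gives
\[
\frac1{16M^3}\sum_iy_i^3\le\sum_i\frac{y_i^3}{m_iv_i^2}\le3\eps n+8M\eps n\le11M\eps n.
\]
Hence $Sy\le\frac1n\sum_iy_i\le(176M^4\eps)^{1/3}\le1/(4M)$. Now \eqref{eq:compare} gives $1/v\ge1/M-1/(4M)-2\eps\ge1/(2M)$.
\end{proof}

\subsection{A conditional bound on the resolvent}

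Fix $E$ with $E_0-\eps\le|E|\le5$, and let $N=\lceil100L/\eps\rceil$. The following routine estimate is proved in Appendix~\ref{app:deferred}.

\begin{lemma}\label{lem:conc}
There are $C_0=C_0(M)$ and an event $\Omega$ with $\Pr(\Omega^c)\le n^{-4}(4M)^{-2N}$ on which, for all $\eta\in[1/n,n^2]$ and all $i$,
\[
\Bigl|h_i^\top G^{(i)}h_i-\sum_lS_{il}G^{(i)}_{ll}\Bigr|+\norm{G^{(i)}h_i}_\infty\le C_0\Bigl(L\sqrt{\frac{g_i}{n\eta}}+\frac{L^{3/2}g_i}q\Bigr)+\frac1n,
\]
where $g_i=\max_{a,b}|G^{(i)}_{ab}|$.
\end{lemma}

Let $\eta_*=C_1L^2/n$, where $C_1$ is large in terms of $M$ and $C_0$. For $\eta\in[\eta_*,n^2]$ define
\[
D_j=z+\sum_lS_{jl}G_{ll},\qquad v_j=\min\{4M,1/|D_j|\},\qquad V=\diag(v),
\]
\[
\phi(\eta)=\norm{VSV},\qquad\phi^*(\eta)=\max_{\eta\le\eta'\le n^2}\phi(\eta').
\]
A superscript $(i)$ means that $G$ is replaced by $G^{(i)}$ in these definitions; the index $j$ still ranges over all of $[n]$. By \eqref{eq:conseq}, $|D_j-D^{(i)}_j|\le1/(n\eta)$. Since $1/v_j=\max\{1/(4M),|D_j|\}$, we always have
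\begin{equation}\label{eq:stable}
(1+\theta)^{-1}\le v^{(i)}_j/v_j\le1+\theta,\qquad\theta:=\frac{4M}{n\eta_*}=O(L^{-2}).
\end{equation}
The entries of $S$ are nonnegative, so $\phi^*$ and $\phi^{*(i)}$ agree up to a factor $(1+\theta)^2$.

\begin{lemma}\label{lem:boot}
On $\Omega$, if $\phi^*(\eta)\le1+3\eps$, then at $z=E+\mathrm i\eta$ we have $\max_{i,j}|G_{ij}|\le3M$ and $|G_{ii}|\ge(1-\eps/10)v_i$ for all $i$.
\end{lemma}

\begin{proof}
Consider the condition
\begin{equation}\label{eq:weak}
|G_{ij}|\le|G_{ii}|\le3M\qquad\text{for all }i\ne j.
\end{equation}
It holds at height $n^2$, because there $\norm{zG+I}=\norm{GH}\le1/n$. Suppose it holds at some height in $[\eta,n^2]$. Then $g_i\le6M$ by \eqref{eq:minor}, so the right side of Lemma~\ref{lem:conc} is at most $C_0\sqrt{6M/C_1}+o(1)$. Put $\omega=\eps/(100M^2)$. For large $C_1$, the identities \eqref{eq:schur} give
\[
|1/G_{ii}+D_i|\le\omega,\qquad|G_{ij}|\le\omega|G_{ii}|\quad(j\ne i).
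\]
In particular $|D_i|\ge1/(3M)-\omega\ge1/(4M)$, so $v_i=1/|D_i|$. Moreover $\bigl||G_{ii}|/v_i-1\bigr|\le3M\omega\le\eps/10$, and $|G_{ii}|\le v_i+12M^2\omega\le v_i+\eps$. Therefore
\[
E_0-\eps\le|z|\le|D_i|+\sum_lS_{il}|G_{ll}|\le1/v_i+(Sv)_i+\eps.
\]
Lemma~\ref{lem:compare} yields $v\le2M$, and so $|G_{ii}|\le2M+\eps$.

Thus, wherever \eqref{eq:weak} holds in $[\eta,n^2]$, it holds with strict inequalities. By continuity it holds on the whole interval, together with the estimates derived from it.
\end{proof}

\subsection{Removing the condition}

\begin{lemma}\label{lem:moment}
For each $\eta\in[\eta_*,n^2]$,
\[
\Pr\bigl(\phi^*(\eta)\le1+2\eps\ \text{ and }\ \phi(\eta)\ge1+\eps\bigr)\le n^{-14}.
\]
\end{lemma}

\begin{proof}
For $0\le j\le N$ let
\[
w_j=(SV^2)^j\one,\qquad Z_j=\sum_iw_j(i)\Im G_{ii},\qquad r_j=(1+2\eps)(1+\theta)^{4(N-j)}.
\]
Let $\cG_j=\{\phi^*(\eta)\le r_j\}$ and $a_j=\E[\one_{\cG_j}Z_j]$. Since $N\theta\to0$, we have $r_j\le1+3\eps$, and Lemma~\ref{lem:boot} applies on $\Omega\cap\cG_j$. We claim that
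\begin{equation}\label{eq:rec}
a_{j+1}\le(1+\eps/2)\,a_j+1\qquad(j<N).
\end{equation}

Put $b_i=w_j(i)v_i^2\le(4M)^{2N}$, so that $Z_{j+1}=\sum_ib_i\sum_lS_{il}\Im G_{ll}$. Fix $i$, and let $b_i'$ be the same quantity computed from $v^{(i)}$. By \eqref{eq:stable}, $b_i$ and $b_i'$ agree up to the factor $\Theta=(1+\theta)^{2N}=1+o(1)$. The event
\[
\cG'=\{\phi^{*(i)}(\eta)\le(1+\theta)^2r_{j+1}\}
\]
satisfies $\cG_{j+1}\subseteq\cG'\subseteq\cG_j$. Both $\cG'$ and $b_i'$ are determined by the minor, which is independent of $h_i$. Hence
\begin{align*}
\E\Bigl[\one_{\cG_{j+1}}b_i\sum_lS_{il}\Im G^{(i)}_{ll}\Bigr]
&\le\Theta\,\E\Bigl[\one_{\cG'}b_i'\sum_lS_{il}\Im G^{(i)}_{ll}\Bigr]
=\Theta\,\E\bigl[\one_{\cG'}b_i'\,h_i^\top\Im G^{(i)}h_i\bigr]\\
&\le\Theta^2\,\E\bigl[\one_{\cG_j}b_i\,h_i^\top\Im G^{(i)}h_i\bigr]\\
&\le\frac{\Theta^2}{(1-\eps/10)^2}\,\E\bigl[\one_{\cG_j}w_j(i)\Im G_{ii}\bigr]+2n^{-2}.
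\end{align*}
In the last step we used \eqref{eq:conseq} and Lemma~\ref{lem:boot} on $\Omega$, and $h_i^\top\Im G^{(i)}h_i\le n^2$ on $\Omega^c$.

It remains to replace $G^{(i)}$ by $G$ on the left. By \eqref{eq:conseq},
\[
b_i\sum_lS_{il}|G_{ll}-G_{ll}^{(i)}|\le\frac{b_i\Im G_{ii}}{n\eta|G_{ii}|}.
\]
This is at most $2\theta\,w_j(i)\Im G_{ii}$ on $\Omega\cap\cG_j$, and at most $(4M)^{2N}$ always. Summing both estimates over $i$ proves \eqref{eq:rec}.

Since $a_0\le n/\eta\le n^2$, we obtain $a_N\le2n^2(1+\eps/2)^N$. In the other direction, $(SV^2)^N=V^{-1}(VSV)^NV$, and the sum of the entries of a nonnegative matrix is at least its norm. Also $\Im G_{ii}\ge\eta/\norm{H-z}^2\ge1/(4n^5)$ and $1/(2n^2)\le v_i\le4M$. Consequently
\[
Z_N\ge\min_i\Im G_{ii}\cdot\frac{\min_iv_i}{\max_iv_i}\cdot\phi(\eta)^N\ge n^{-8}\phi(\eta)^N.
\]
By Markov's inequality, the probability in the statement is at most
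\[
2n^{10}\Bigl(\frac{1+\eps/2}{1+\eps}\Bigr)^N\le2n^{10}e^{-\eps N/4}\le n^{-14}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bounded}
With probability at least $1-n^{-3}$, $\max_{i,j}|G_{ij}|\le3M$ at $z=E+\mathrm i\eta_*$.
\end{lemma}

\begin{proof}
Since $|\partial_\eta D_j|\le1+\eta^{-2}$, the function $\phi$ is $n^3$-Lipschitz. Since $|D_j|\ge\eta$, we have $\phi(n^2)<1$. Take a grid of mesh $n^{-4}$ in $[\eta_*,n^2]$ that contains $n^2$. If $\phi^*(\eta_*)>1+2\eps$, consider the largest height at which $\phi=1+2\eps$. The event of Lemma~\ref{lem:moment} then occurs at the next grid point above it. So $\phi^*(\eta_*)\le1+2\eps$ with probability at least $1-n^{-7}$, and we conclude by Lemma~\ref{lem:boot}.
\end{proof}

\subsection{Adding the low-rank part}

\begin{lemma}\label{lem:iso}
With probability at least $1-2n^{-3}$, the bound of Lemma~\ref{lem:bounded} holds and, at $z=E+\mathrm i\eta_*$, all $x$ in the range of $T$ satisfy
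\[
\norm{Gx}_\infty\le C\bigl(\norm x_\infty+\sqrt{L/n}\,\norm{Gx}\bigr).
\]
\end{lemma}

\begin{proof}
Fix $i$ and condition on $G^{(i)}$. The vectors $G^{(i)}x$ form a real vector space of dimension at most $d$, on which $\nu$ is a norm. By Auerbach's lemma it has a basis of vectors of norm one, in which every coefficient of every $y$ is at most $\nu(y)$ in absolute value. Apply \eqref{eq:bern} to these basis vectors. With probability at least $1-n^{-3}$ we get $|h_i^\top G^{(i)}x|\le Cd\,\nu(G^{(i)}x)$ for all $i$ and $x$.

By \eqref{eq:schur} and \eqref{eq:minor},
\[
(Gx)_i=G_{ii}\bigl(x_i-h_i^\top G^{(i)}x\bigr),\qquad G_{ii}\,G^{(i)}x=G_{ii}\,Gx-(Gx)_i\,Ge_i.
\]
On the event of Lemma~\ref{lem:bounded}, $\nu(Ge_i)\le\sqrt{3ML/(n\eta_*)}+3ML/q=o(1)$. Hence
\[
\norm{Gx}_\infty\le3M\norm x_\infty+3MCd\,\nu(Gx)+o(1)\norm{Gx}_\infty.
\]
Since $L/q=o(1)$, the terms with $\norm{Gx}_\infty$ on the right can be absorbed on the left.
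\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Lemma~\ref{lem:iso} to all $E\in\eta_*\mathbb Z$ with $E_0-\eps\le|E|\le5$. There are at most $n$ of them. By Fact~\ref{fact:norm} we may also assume $\norm H\le4$.

Given $(\lambda,u)$, choose such an $E$ with $|\lambda-z|\le2\eta_*$, where $z=E+\mathrm i\eta_*$. Let $x=Tu=\lambda u-Hu$. Then $\norm x\le8$, and so $\norm x_\infty\le8K/\sqrt n$. The eigenvalue equation reads
\[
u=(\lambda-z)Gu-Gx.
\]
It shows that $\norm{Gx}\le3$, and Lemma~\ref{lem:iso} gives $\norm{Gx}_\infty\le C\sqrt{L/n}$. Finally,
\[
|(\lambda-z)(Gu)_i|\le2\eta_*\norm{Ge_i}\le2\sqrt{3M\eta_*}\le CL/\sqrt n.\qedhere
\]
\end{proof}

\section{The edge of the limiting model}\label{sec:edge}

We now study the problem in Definition~\ref{def:regular}. Evaluating a certificate at a point where it is smallest shows that
\begin{equation}\label{eq:Elow}
E_*\ge2\sqrt{\min\cS\one}\ge2\sqrt{s_{\min}}.
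\end{equation}
Define functions on $\cX$ by
\begin{equation}\label{eq:trees}
c_0=1,\qquad c_{\ell+1}=\sum_{a+b=\ell}c_a\,\cS c_b,\qquad m_E=\sum_{\ell\ge0}c_\ell\,E^{-2\ell-1}\in(0,\infty].
\end{equation}
Then $Em_E=1+m_E\,\cS m_E$. Put $m_*=m_{E_*}$ and $\delta=1/m_*$. Let $\cF$ be the operator $f\mapsto m_*\cS(m_*f)$ on $L^2(\mu)$.

\begin{lemma}\label{lem:edge-solution}
We have $m_*\in L^2(\mu)$, $\norm\cF\le1$, and $\delta+\cS m_*=E_*$ on $\cX$. In particular $\delta$ is Lipschitz. The model is regular if and only if $\min\delta>0$.
\end{lemma}

\begin{proof}
If $\val(m)\le E$, then $1+m\,\cS m\le Em$. Induction on the partial sums in \eqref{eq:trees} gives $m_E\le m$. So for $E>E_*$ the function $m_E$ is bounded, and $1/m_E+\cS m_E=E$.

Let $E_*<E'<E$ and $y=m_{E'}-m_E>0$. Then $y/(m_Em_{E'})=E-E'+\cS y$, so $m_E\,\cS y\le y/m_E$. By the Schur test with the function $y/m_E$, the operator $f\mapsto m_E\cS(m_Ef)$ has norm at most $1$. Applying it to $\one$ gives $E\norm{m_E}_2\le2$. Letting $E\downarrow E_*$, the first three claims follow by monotone convergence.

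If $\min\delta>0$, then $m_*$ is a certificate of value $E_*$. Conversely, a certificate of value $E_*$ bounds $m_*$ from above.
\end{proof}

\subsection{Regular models}

\begin{lemma}\label{lem:many}
For every $0<E<E_*$ there is $c>0$ such that, with high probability, at least $cn$ singular values of $H$ exceed $E$.
\end{lemma}

\begin{proof}
We first show that $\int c_\ell\,d\mu>E^{2\ell}$ for some $\ell$. If not, pick $E<E'<E_*$. Then $m_{E'}$ is integrable, and $1/m_{E'}+\cS m_{E'}=E'$ almost everywhere. The function $\cS m_{E'}$ is continuous, so it is at most $E'$ on all of $\cX$. For $t>0$, the certificate $1/(E'+t-\cS m_{E'})$ lies below $m_{E'}$ almost everywhere, and so has value at most $E'+t$. For small $t$ this contradicts the definition of $E_*$.

If a fraction $p$ of the singular values exceed $E$ and $\norm H\le4$, then $\frac1n\Tr H^{2\ell}\le E^{2\ell}+4^{2\ell}p$. By Fact~\ref{fact:moments}, $p$ is bounded below with high probability.
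\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $m$ be a certificate of value $E_*$, let $M=\max\{1,\max m\}$, and let $\eps$ be as in Theorem~\ref{thm:general}. By \eqref{eq:lln}, with high probability the vector $(m(X_i))_i$ satisfies the hypothesis of that theorem with $E_0=E_*+\eps/4$. By \eqref{eq:graph}, so does $T$. By \eqref{eq:weyl} and Lemma~\ref{lem:many},
\[
0<E_*-\eps/4\le|\lambda_j|/q\le4\qquad(d<j\le cn).
\]
Theorem~\ref{thm:general}, applied conditionally on the latent positions, bounds $\norm{u_j}_\infty$. Hence $\Xi_r^2\le CrqL^2/(n\rho)=CrL^2/q$. Replacing the maximum over $i$ by the average gives $\Xi_r^2\ge cr/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sufficient}]
(i) The constant $(\cS\one)^{-1/2}$ attains the first bound in \eqref{eq:Elow}.

(ii) We have $s_{\min}(\int m_*\,d\mu)^2\le\langle\one,\cF\one\rangle\le1$. So $\delta=E_*-\cS m_*\ge2\sqrt{s_{\min}}-\max s/\sqrt{s_{\min}}>0$.

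(iii) If $\delta(x)=0$, then $m_*(y)\ge c/\norm{x-y}$ because $\delta$ is Lipschitz. This contradicts $m_*\in L^2(\mu)$.
\end{proof}

\subsection{Irregular models}

Suppose $\norm\cF<1$. Then for every continuous $g\ge0$, the equation
\begin{equation}\label{eq:neumann}
\psi=g+\cS(m_*^2\psi)
\end{equation}
has a continuous solution $\psi\ge g$. Indeed, for $j\ge1$ the $j$-th term of its Neumann series is $\cS\bigl(m_*\cF^{j-1}(m_*g)\bigr)$, which is at most $\norm g_\infty\norm{m_*}_2^2\norm\cF^{j-1}$.

\begin{lemma}\label{lem:lower}
If $\norm\cF<1$, there is $\beta>0$ such that for every $t>0$ some certificate $m\le2m_*$ satisfies
\[
1/m+\cS m\le E_*-\beta t/2+(t-\delta)_+.
\]
In particular, the model is not regular.
\end{lemma}

\begin{proof}
Let $\psi$ solve \eqref{eq:neumann} with $g=\one$. Put $\Psi=\max\psi\ge1$, $\beta=1/(4\Psi^2)$ and
\[
1/m=\max\{\delta,t\}-\beta t\psi.
\]
Since $\beta\Psi\le1/4$, we have $0<m\le2m_*$ and $m\le m_*+(1+2\beta\Psi)\beta t\,\psi m_*^2$. Therefore
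\[
1/m+\cS m\le E_*+(t-\delta)_++\beta t\bigl[(1+2\beta\Psi)(\psi-1)-\psi\bigr].
\]
The bracket is at most $2\beta\Psi^2-1=-1/2$. If $\min\delta$ were positive, the choice $t=\min\delta$ would give $\val(m)<E_*$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank-one}(a)]
Here $\tau xy\le s(x,y)\le xy$, and
\[
s(1,y)-s(x,y)=y(1-x)\bigl(1-\rho_\infty y(1+x)\bigr),
\]
where the last factor lies in $[\tau,1]$. Let $g=\E[Xm_*(X)]\in(0,\infty)$ and $a=\delta(1)/g\ge0$. Since $\delta(x)-\delta(1)=\cS m_*(1)-\cS m_*(x)$,
\begin{equation}\label{eq:delta1}
\tau g\,(1+a-x)\le\delta(x)\le g\,(1+a-x).
\end{equation}
Put $Y_a=X/(1+a-X)$. Then $Y_a/g\le Xm_*(X)\le Y_a/(\tau g)$. Hence $\E Y_a^2<\infty$ and $\E Y_a\le g^2\le\E Y_a/\tau$. Comparing $s$ with the kernel $xy$ shows that $\norm\cF/\E[X^2m_*(X)^2]\in[\tau,1]$. Altogether,
\[
\tau^2\,\frac{\E Y_a^2}{\E Y_a}\le\norm\cF\le\tau^{-2}\,\frac{\E Y_a^2}{\E Y_a}.
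\]

If the model is not regular, then $a=0$ by \eqref{eq:delta1}, and so $\tau^2\chi\le\norm\cF\le1$. This proves the first claim.

Now let $\chi<\tau^2$. As functions of $X$, the variable $Y$ is increasing and $Y_a/Y\le1$ is nonincreasing. Chebyshev's association inequality, under the law of $X$ biased by $Y$, gives $\E Y_a^2\le\E[YY_a]\le\chi\,\E Y_a$. So $\norm\cF<1$, and Lemma~\ref{lem:lower} applies.
\end{proof}

\section{Localization in irregular models}\label{sec:loc}

In this section the model is not regular and $\rho=\rho_0n^{-\gamma}$. Fix $x_*\in\cX$ with $\delta(x_*)=0$. Write $u=u_{d+1}$ and $\lambda=\lambda_{d+1}/q$, and define
\[
\xi_n=q^{-1/3}L+|\rho-\rho_\infty|,\qquad\zeta_n=\sup_{x:\ \delta(x)\le n^{-1/4}}\ \min_i\norm{x-X_i}.
\]
Note that $n^{-1/6}\le\xi_n\le n^{-c}$ for some $c>0$.

\subsection{The first superfluous eigenvalue}

\begin{lemma}\label{lem:eig}
$|\lambda|\ge E_*-O_P(\xi_n+\zeta_n)$.
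\end{lemma}

\begin{proof}
\emph{A dual solution.} We first find $w\ge0$ and a bounded $\psi\ge0$ such that $f=m_*^2\psi$ satisfies
\[
\psi=\cS f+w\,s(\cdot,x_*),\qquad\int f\,d\mu+w=1.
\]
If $\norm\cF<1$, solve \eqref{eq:neumann} with $g=s(\cdot,x_*)$ and rescale. If $\norm\cF=1$, then $\cF$, being Hilbert--Schmidt with a nonnegative kernel, has a nonzero fixed point $e\ge0$. In that case take $w=0$ and $\psi=\cS(m_*e)$, and rescale. In both cases $\psi\le1$. Integrate $\delta+\cS m_*=E_*$ against the probability measure formed by $f\,d\mu$ and an atom of mass $w$ at $x_*$. This gives
\begin{equation}\label{eq:dual}
E_*=2\int m_*\psi\,d\mu.
\end{equation}

\emph{Discretization.} Let $E_n=\inf_{m\in(0,\infty)^n}\max_i\bigl(1/m_i+(Sm)_i\bigr)\le2$. For every $p\ge0$, averaging with weights $p$ and using the AM--GM inequality gives
\begin{equation}\label{eq:weakdual}
E_n\sum_ip_i\ge2\sum_i\sqrt{p_i(Sp)_i}.
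\end{equation}
Let $t=n^{-1/4}$ and $f_t=f\one\{\delta>t\}$, so that $\norm{f_t}_2\le1/t$. The rest of the probability measure lives on $\{\delta\le t\}$. Move each part of it to a nearest sample point, and let $\pi_i$ be the mass that $X_i$ receives. Set $p_i=f_t(X_i)/n+\pi_i$.

Then $\sum_ip_i=1+O_P(n^{-1/4})$. By \eqref{eq:lln} and the Lipschitz continuity of $s$, there is $0\le\Delta=O_P(\xi_n+\zeta_n)$ with
\[
n(Sp)_i\ge\psi(X_i)-\Delta-p_i\qquad\text{for all }i.
\]
The term $p_i$ accounts for $S_{ii}=0$. Since $\sqrt{\psi(\psi-a)_+}\ge\psi-a$ for $a\ge0$,
\[
\sum_i\sqrt{p_i(Sp)_i}\ge\frac1n\sum_{i:\,\delta(X_i)>t}m_*(X_i)\bigl(\psi(X_i)-\Delta-p_i\bigr)\ge\int m_*\psi\,d\mu-O_P(\xi_n+\zeta_n).
\]
The last step uses Chebyshev's inequality for $m_*\in L^2(\mu)$, the bound $\int_{\delta\le t}m_*\,d\mu\le t\norm{m_*}_2^2$, and $m_*\le1/t$ for the terms with $p_i$. By \eqref{eq:dual} and \eqref{eq:weakdual}, $E_n\ge E_*-O_P(\xi_n+\zeta_n)$.

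\emph{From the noise to the graph.} Condition on the latent positions, and let $\tilde H$ be the Gaussian matrix with profile $S$. By Fact~\ref{fact:edge}(ii), its largest eigenvalue is $\tilde\lambda=E_n+O_P(\xi_n)$, and $\norm{\tilde H}=O_P(1)$. The law of $\tilde H$ is invariant under conjugation by diagonal sign matrices. So we may choose a top unit eigenvector $y$ whose law is invariant under sign changes of its coordinates.

Let $\Pi$ be the projector onto the range of $T$. By \eqref{eq:graph}, $\E\norm{\Pi y}^2\le\max_i\Pi_{ii}\le C/n$. Moreover,
\[
(T+\tilde H-\tilde\lambda)(y-\Pi y)=-(\tilde H-\tilde\lambda)\Pi y.
\]
So $T+\tilde H$ has an eigenvalue within $O_P(n^{-1/2})$ of $\tilde\lambda$. By Fact~\ref{fact:edge}(i), $T+H=A/q$ has an eigenvalue equal to $E_n+O_P(\xi_n)$. By \eqref{eq:weyl} it is not among the first $d$, so its absolute value is at most $|\lambda|$.
\end{proof}

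\subsection{Testing the eigenvector}

\begin{lemma}\label{lem:test}
For every deterministic sequence of certificates $m=m_n\le2m_*$,
\[
\sum_iu(i)^2\,\bigl(E_*-1/m-\cS m\bigr)(X_i)\le O_P(\xi_n+\zeta_n).
\]
\end{lemma}

\begin{proof}
Put $m_i=m(X_i)$. Apply Fact~\ref{fact:edge} to $H$ and to $-H$, with $W=-\diag(1/m_i+(Sm)_i)$. The infimum in part (ii) is at most $0$. Together with \eqref{eq:lln} and $\norm m_2\le2\norm{m_*}_2$, this gives
\[
|u^\top Hu|\le\sum_iu(i)^2\,(1/m+\cS m)(X_i)+O_P(\xi_n).
\]
By \eqref{eq:graph} and \eqref{eq:weyl}, $\norm{Tu}\le8$. So $\norm{\Pi u}\le8/(cq)$ and $|u^\top Tu|\le64/(cq)$. Hence $|\lambda|\le|u^\top Hu|+O(1/q)$, and Lemma~\ref{lem:eig} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Thickness and a covering argument give $\zeta_n=O_P((L/n)^{1/D})$. So $\xi_n+\zeta_n=O_P(n^{-c_0})$ for some $c_0>0$. Let
\[
t=n^{-c_0/(2D)},\qquad m=1/\max\{\delta,t\},\qquad I_t=\int(t-\delta)_+\,d\mu.
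\]
Since $\delta$ is Lipschitz and vanishes at $x_*$, thickness gives $I_t\ge ct^{D+1}$. Since $m_*-m\ge(t-\delta)_+/t^2$,
\[
E_*-1/m-\cS m=\cS(m_*-m)-(t-\delta)_+\ge s_{\min}I_t/t^2-(t-\delta)_+.
\]
Lemma~\ref{lem:test} now yields
\[
s_{\min}\,I_t/t^2\le\norm u_\infty^2\sum_i\bigl(t-\delta(X_i)\bigr)_++O_P(n^{-c_0}).
\]
The left side is at least $cn^{-c_0/2}$, so the last term is negligible. The sum is $O_P(nI_t)$ by Markov's inequality. Therefore $\norm u_\infty^{-2}=O_P(nt^2)$, which is the first claim.

The second claim follows from $\Xi_1^2=|\lambda|\,n\norm u_\infty^2/q$ and Lemma~\ref{lem:eig}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank-one}(b)]
The proof of part (a) showed that $\norm\cF<1$. So $a=0$ in \eqref{eq:delta1}, and $\delta(x)=\Theta(1-x)$. Hence $\zeta_n=O_P(n^{-1/4}+n^{-1/b})$. Since $\rho$ is constant and $b>6$, we get $\xi_n+\zeta_n=O_P(n^{-1/b})$.

Let $\omega_n\to\infty$ arbitrarily slowly, and put $t=\omega_nn^{-1/b}$. Apply Lemma~\ref{lem:test} to the certificate of Lemma~\ref{lem:lower} and divide by $t$. With high probability,
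\[
\sum_{i:\,\delta(X_i)<t}u(i)^2\ge\beta/4.
\]
The expected number of terms in this sum is $O(nt^b)=O(\omega_n^b)$. So $\norm u_\infty^{-2}=O_P(\omega_n^b)$. As $\omega_n$ may diverge arbitrarily slowly, $\norm u_\infty^{-2}=O_P(1)$. The bound on $\Xi_1$ follows as above, since $n/q=\Theta(\sqrt n)$.
\end{proof}

\appendix
\section{Deferred proofs}\label{app:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $i$ and $\eta$, and condition on $G^{(i)}$. Each bound below fails with probability at most $n^{-K}$, for a constant $C$ depending on $K$.

Every column of $G^{(i)}$ has Euclidean norm at most $\sqrt{g_i/\eta}$ and entries at most $g_i$. By \eqref{eq:bern}, all entries of $G^{(i)}h_i$ and all partial sums $y_b=\sum_{a<b}H_{ia}G^{(i)}_{ab}$ are bounded by
\[
B:=C\Bigl(\sqrt{Lg_i/(n\eta)}+Lg_i/q\Bigr).
\]
We have
\[
h_i^\top G^{(i)}h_i-\sum_lS_{il}G^{(i)}_{ll}=2\sum_{b\ne i}H_{ib}\,y_b+\sum_{l\ne i}(H_{il}^2-S_{il})G^{(i)}_{ll}.
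\]
After replacing $y_b$ by $y_b\one\{|y_b|\le B\}$, the first sum is a martingale with increments at most $B/q$ and predictable variation at most $B^2$. By Freedman's inequality it is at most $C\sqrt L\,B$. The second sum has independent centered terms of size at most $g_i/q^2$, and variance at most $g_i^2/q^2$. By Bernstein's inequality it is at most $C\sqrt L\,g_i/q$.

This proves the bound, without the term $1/n$, for fixed $i$ and $\eta$. On $[1/n,n^2]$ both sides are H\"older continuous in $\eta$, with exponent $1/2$ and constant $n^{O(1)}$. A union bound over $i$ and a polynomially fine grid gives the statement for all $\eta$. Since $(4M)^{2N}$ is polynomial in $n$, a large enough $K=K(M)$ gives the required probability.
\end{proof}

\section{Background}\label{app:background}

\begin{fact}[Norm bound, \cite{BvH16}]\label{fact:norm}
If $H$ is a $q$-noise matrix with $q\ge L^2$, then $\Pr(\norm H>4)\le n^{-2}$ for large $n$.
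\end{fact}

\begin{fact}[Moments, see \cite{Zhu}]\label{fact:moments}
In the model of Definition~\ref{def:model} with $q\ge L^2$, for every fixed $\ell$, $\frac1n\Tr H^{2\ell}\to\int c_\ell\,d\mu$ in probability.
\end{fact}

This is Wigner's moment computation with a variance profile. The limit is the sum of the homomorphism densities in $s$ of all rooted plane trees with $\ell$ edges. The recursion \eqref{eq:trees} arises by splitting such a tree at the first edge of its root.

\begin{theorem}[Matrix concentration]\label{thm:quoted}
Let $U=W+\sum_aU_a$ be a symmetric $n\times n$ matrix, where $W$ is deterministic and the $U_a$ are independent, symmetric and centered, with $\norm{U_a}\le R$. Let $\tilde U$ be the Gaussian matrix with the same mean and covariance. Put
\[
\sigma^2=\norm{\E(U-W)^2},\qquad\sigma_*^2=\sup_{\norm x=\norm y=1}\E|\langle x,(U-W)y\rangle|^2,
\]
and let $v^2$ be the norm of the covariance matrix of the entries of $U$. There is a universal constant $C$ such that, for all $t\ge0$:
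\begin{enumerate}
\item[(i)] \textup{\cite{BrvH}} With probability at least $1-ne^{-t}$, the spectra of $U$ and $\tilde U$ are within Hausdorff distance $C(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)$.
\item[(ii)] \textup{\cite{BBvH,BCSvH,Lehner}} With probability at least $1-e^{-t^2}$,
\[
\Bigl|\lambda_{\max}(\tilde U)-\inf_{Z\succ0}\lambda_{\max}\bigl(W+Z^{-1}+\E[(U-W)Z(U-W)]\bigr)\Bigr|\le C\sqrt{\sigma v}\,L^{3/4}+C\sigma_*t.
\]
\end{enumerate}
\end{theorem}

\begin{fact}\label{fact:edge}
Let $H$ be a $q$-noise matrix with $L^2\le q\le\sqrt n$ and profile $S$. Let $\tilde H$ be the symmetric matrix with independent entries $N(0,S_{ij})$ on and above the diagonal. For each deterministic symmetric $W$, with probability at least $1-2/n$:
\begin{enumerate}
\item[(i)] the spectra of $W+H$ and $W+\tilde H$ are within Hausdorff distance $Cq^{-1/3}L$;
\item[(ii)] if $W$ is diagonal, $\lambda_{\max}(W+\tilde H)$ is within $Cq^{-1/3}L$ of $\inf_{m>0}\max_i\bigl(W_{ii}+1/m_i+(Sm)_i\bigr)$.
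\end{enumerate}
\end{fact}

\begin{proof}
Removing the diagonal of $H$ moves eigenvalues by at most $1/q$. Theorem~\ref{thm:quoted} then applies with $\sigma\le1$, $R\le1/q$ and $\sigma_*,v\le2/\sqrt n$. It remains to identify the infimum. For any $Z\succ0$, the $i$-th diagonal entry of the matrix in Theorem~\ref{thm:quoted}(ii) is at least $W_{ii}+1/Z_{ii}+\sum_jS_{ij}Z_{jj}$. For diagonal $Z$ the matrix is diagonal, and equality holds.
\end{proof}

\end{document}
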